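# Drift-Aware Batched Bandits: A Counterexample to the BANCO Regret Bound and a Short Proof of Its Rate for a Repaired Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

BANCO (Cheng et al., WWW 2026) is a batched linear bandit algorithm for pruning proximity graphs under drift. Its main theorem, once tuned, claims dynamic regret $\tilde O(T^{2/3}B_T^{1/3}d^{5/6})$ for horizon $T$, variation budget $B_T$ and dimension $d$. **That theorem is false as stated, so we cannot give a simpler proof of it.** With the prescribed tuning, BANCO has regret $\Omega(T/\log T)$ on a noiseless two-action instance with $B_T=1$.

We instead prove the claimed rate for a repaired algorithm. The result holds with high probability, in the same model and at the same batch size, for $1\le B_T\le T$. The proof is self-contained and consists of a determinant count, a ridge regression estimate and a telescoping sum. With immediate feedback the first two suffice, which gives a much shorter proof of a rate obtained by Hu et al. (2026).

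**CCS Concepts:** Theory of computation → Online learning algorithms.

**Keywords:** Linear Bandits, Dynamic Regret, Batched Feedback, Steiner Point

## 1 Introduction

### 1.1 Background and Motivation

Graph indexes for nearest neighbor search depend on pruning parameters whose best values change with the data. Cheng et al. [6] model the choice of these parameters as a linear contextual bandit. The reward parameter drifts, and rewards arrive in batches because evaluating an index is expensive.

Their main result [6, Theorem 3 and Corollary 1] allows batches of length about $T^{2/3}$. The discounted estimator in BANCO remembers about the same number of rounds, so it can forget an action within a few batches. This raises a first question.

**Key Question 1.** *Does BANCO satisfy its stated regret bound?*

It does not. BANCO repeatedly forgets a bad action and then spends a whole batch on it. The obvious repairs also run into difficulties. Restarting loses a batch at each restart, and the valid analyses of discounted least squares give only $T^{3/4}$, even without batching [18, 21].

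**Key Question 2.** *Can the claimed rate be reached at the claimed batch size, with a short proof?*

### 1.2 Key Contributions

- **Counterexample.** Theorem 2 refutes [6, Theorem 3 and Corollary 1], using the tuning and the concatenated features of that paper.
- **Corrected theorem.** For every batch size $N$, a repaired algorithm has regret $\tilde O(\sqrt d\,N(B_T+1)+dT/\sqrt N)$ (Theorem 1). The batch size proposed in [6] then gives the rate claimed there (Corollary 1).
- **Short proof.** The argument (Appendices A.1–A.4) uses no discount factor, virtual window or aggregation of learners. With immediate feedback, only Appendices A.1 and A.2 and a three-line deduction are needed (Corollary 2).
- **Lower bound.** For general feature maps, no algorithm can avoid the term $\sqrt d\,N(B_T+1)$ (Proposition 4).

Sections 2–4 cover earlier work, tools and the model. Section 5 gives the algorithm and Section 6 its guarantees. Section 7 contains the negative results, and Appendix A contains the proofs.

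## 2 Related Work

We draw on two areas: linear bandits and convex function chasing.

### 2.1 Linear Bandits

BANCO is a batched form of D-LinUCB [14]. A gap in the early $T^{2/3}$ analyses of such methods was identified in [17, 21], and Wang et al. [18] simplified the corrected $T^{3/4}$ analysis. Wei and Luo [19] reach $T^{2/3}$ for a fixed action set.

The closest valid result we know is by Hu et al. [13], who treat the drift within a block as misspecification. For adaptively changing action sets, they prove expected regret $\tilde O(d\sqrt T+T^{2/3}B_T^{1/3}d^{5/6})$. They assume immediate feedback and an oblivious parameter path. Following [9], their proof combines a CORRAL master, a grid of base learners, log-determinant barrier sampling and a weighted regression oracle. For finitely many actions and oblivious contexts, they obtain a better dependence on $d$ from SupLinUCB.

Sorting samples into levels by confidence width goes back to [3, 7], and our elimination-free rule is close to that of He et al. [12]. The robustness of such levels to unknown misspecification is due to Takemura et al. [16]. Updating widths before rewards arrive is used in [8, 20]. Han et al. [11] give upper and lower bounds for stationary batched linear bandits.

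### 2.2 Convex Function Chasing

Sellke [15] and Argue et al. [2], building on [4], use Steiner points to follow convex requests with little movement. Bubeck et al. [5] connect chasing to dynamic regret and to path-length bounds for bandits. Our Proposition 3 is a version of Sellke's theorem. We reprove it by his method, directly in discrete time.

What we add is the loss (5), which joins the two areas. It turns a finished batch into one convex function that is small at the true parameter and controls the regret of that batch.

## 3 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\|z\|_V=\sqrt{z^\top Vz}$ and $[y]_+=\max\{y,0\}$. The notation $\tilde O$ hides logarithms of $T$, $d$ and $1/\delta$.

Beyond elementary inequalities, we use two textbook facts.

- **Ville's inequality.** A nonnegative supermartingale started at $1$ ever reaches $1/\delta$ with probability at most $\delta$.
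- **The divergence theorem.** Let $h:\mathbb R^d\to\mathbb R$ be Lipschitz. Let $g$ be uniform in the centered ball of radius $c$, and let $\omega$ be uniform on the unit sphere. Then

$$\mathbb E\,\nabla h(g)=\frac dc\,\mathbb E\,[h(c\omega)\,\omega].\tag{1}$$

## 4 System Model and Problem Formulation

### 4.1 Batched Bandit Model

**Context and action.** In round $t$ the learner sees a context $x_t$ and picks $a_t$ from a finite set $\mathcal A$. Put $\mathcal Z_t=\{\phi(x_t,a):a\in\mathcal A\}\subset\mathbb R^d$ and $z_t=\phi(x_t,a_t)$. The feature map $\phi$ is arbitrary, subject to $\|\phi\|\le L$.

**Reward.** The reward is $r_t=\langle z_t,\theta_t\rangle+\eta_t$, where

$$\theta_t\in\Theta=\{u:\|u\|\le S\},\qquad \sum_{t<T}\|\theta_{t+1}-\theta_t\|\le B_T.$$

For some filtration, $x_t,a_t,\theta_t$ are $\mathcal F_{t-1}$-measurable and $\eta_t$ is $\mathcal F_t$-measurable. The noise satisfies $\mathbb E[e^{y\eta_t}\mid\mathcal F_{t-1}]\le e^{y^2\sigma^2/2}$ for all real $y$, where $\sigma>0$. Contexts and parameters may thus be chosen adaptively.

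We take $L=1$. For general $L$, rescaling replaces $S$ and $B_T$ by $LS$ and $LB_T$.

**Feedback.** There are $M\le T$ batches. Batch $m$ ends at $t_m=\lceil mT/M\rceil$, and its rewards are revealed only then. With $N=\lceil T/M\rceil$, every batch has between $N/2$ and $N$ rounds, so $T/N\le M\le 2T/N$.

### 4.2 Problem Formulation

The dynamic regret is

$$R_T=\sum_{t=1}^T\max_{z\in\mathcal Z_t}\langle z-z_t,\theta_t\rangle.$$

We bound it with probability $1-\delta$. Taking $\delta=1/T$ bounds its expectation at an extra cost of $2S$.

In the batch following time $\tau$, BANCO maximizes

$$\Big\langle z,\;G_\tau^{-1}\sum_{s\le\tau}\gamma^{\tau-s}r_sz_s\Big\rangle+\beta_\tau\|z\|_{G_\tau^{-1}\tilde G_\tau G_\tau^{-1}}.$$

Here $G_\tau=\lambda I+\sum_{s\le\tau}\gamma^{\tau-s}z_sz_s^\top$, and $\tilde G_\tau$ has $\gamma^2$ in place of $\gamma$. The radius $\beta_\tau$ is at least $\sqrt\lambda S$, and it is $O(\sqrt{\log T})$ when $d,\lambda,S,\sigma,\delta$ are fixed.

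The claim of [6, Theorem 3] is that, for every integer $D\ge1$ and with probability $1-\delta$,

$$R_T\le\big(2L(D+N)S_A+\sqrt\lambda S\big)B_T+(2S_W+4S_A)\frac S\lambda\frac{\gamma^D}{1-\gamma}+\beta_T\sqrt{2d\log\Big(1+\frac N{\lambda d}\Big)}\frac T{\sqrt N}.\tag{2}$$

The constants $S_A$ and $S_W$ bound the operator norms of $z_tz_t^\top$ and $G_t^{-1}(G_t-\lambda I)$. The printed statement allows any integer $N$. We read $N$ as the batch size, which only weakens the claim.

## 5 Algorithm Design

### 5.1 Core Idea

We keep the two stages of BANCO, decision and batched update, and change what each computes.

**Exploring within a batch.** Confidence widths depend only on features. We update them every round, so exploration tapers off before any reward arrives.

**Limiting drift bias.** A prediction of width $2^{-k}$ uses only $\tilde O(d4^k)$ samples. Drift is then amplified by at most $2^{-k}\cdot\tilde O(\sqrt{d4^k})=\tilde O(\sqrt d)$.

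**Carrying information forward.** Widths are reset in every batch. The parameter estimate is carried over and moves in response to the new rewards.

### 5.2 Algorithm Details

**Initialization.** Set $\hat\theta_0=0$ and

$$J=\lceil\log_4(1+N)\rceil,\qquad c=\sqrt{d\log_2(1+N)},\qquad \beta=S+\sigma\sqrt{2\log\tfrac{MJ}\delta+d\log(1+N)}.$$

**Algorithm 1.** For $m=1,\dots,M$, run the following two stages.

**Stage I: Decision Making.** Start with empty sets $\mathcal I_0,\dots,\mathcal I_J$, called levels. Maintain $V_k=I+\sum_{s\in\mathcal I_k}z_sz_s^\top$. In each round $t$ of the batch:

1. For each $z\in\mathcal Z_t$, compute
$$k_t(z)=\max\{k\in\{0,\dots,J\}:\|z\|_{V_k^{-1}}\le2^{-k}\},\qquad w_t(z)=\beta\,2^{-k_t(z)}.\tag{3}$$
2. Play
$$z_t\in\arg\max_{z\in\mathcal Z_t}\ \langle z,\hat\theta_{m-1}\rangle+2w_t(z).\tag{4}$$
3. If $k_t(z_t)<J$, add $t$ to level $k_t(z_t)+1$.

Level $0$ stays empty, so $V_0=I$ and $k=0$ always qualifies in (3).

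**Stage II: Batched Update.** Receive the rewards and form the ridge estimates $\tilde\theta_k=V_k^{-1}\sum_{s\in\mathcal I_k}r_sz_s$. Define

$$f_m(u)=\max_{t\text{ in batch }m}\ \max_{z\in\mathcal Z_t}\Big[\,|\langle z,u-\tilde\theta_{k_t(z)}\rangle|-w_t(z)\Big]_+.\tag{5}$$

This is the largest amount by which $u$ misses a confidence interval of the batch. It is nonnegative, convex and $1$-Lipschitz. With $g$ uniform in the centered ball of radius $c$, set

$$\Phi_m(g)=\min_{u_0,\dots,u_m\in\Theta}\Big\{\sum_{j=1}^m\big(f_j(u_j)+c\|u_j-u_{j-1}\|\big)+\langle g,u_m\rangle\Big\},\qquad\hat\theta_m=\mathbb E_g\nabla\Phi_m(g).\tag{6}$$

The function $\Phi_m$ is a minimum of affine functions with slopes in $\Theta$. It is therefore concave, $S$-Lipschitz and differentiable almost everywhere. Where the gradient exists, it equals the endpoint $u_m$ of any minimizing path.

Thus $\hat\theta_m$ is the average endpoint of a randomly tilted best-fitting path. This is the functional Steiner point of [15]. Since $\Phi_0(g)=-S\|g\|$, formula (6) also gives $\hat\theta_0=0$.

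### 5.3 Complexity Analysis

Stage I takes $O(|\mathcal A|Jd^2)$ time per round with rank-one updates. For Stage II, (1) gives

$$\hat\theta_m=\frac dc\,\mathbb E\big[(\Phi_m(c\omega)-\Phi_m(0))\,\omega\big].$$

This is the mean of a random vector of norm at most $dS$, and each value of $\Phi_m$ is a second-order cone program of polynomial size. By Hoeffding's inequality, polynomially many samples approximate every $\hat\theta_m$ to within $S/T$ with high probability.

An error $\epsilon$ in $\hat\theta_{m-1}$ changes $f_m(\hat\theta_{m-1})$ by at most $\epsilon$. By Appendix A.4, the approximation therefore adds at most $2S$ to the regret bound. The algorithm runs in polynomial time, but it needs more time and memory than BANCO.

## 6 Theoretical Analysis

Section 6.1 treats a single batch, and Section 6.2 links the batches.

### 6.1 Confidence Bound Analysis

A sample enters a level only when it raises that level's determinant noticeably. This keeps the levels small.

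**Proposition 1 (Level Sizes).** *In every batch, $|\mathcal I_k|\le4^kc^2$ for all $k$, and $\sum_tw_t(z_t)\le\beta c\sqrt{5JN}$.*

The proof is in Appendix A.1. Let $b_m=\sum_{t_{m-1}<t<t_m}\|\theta_{t+1}-\theta_t\|$ be the variation inside batch $m$, so that $\sum_mb_m\le B_T$.

**Proposition 2 (Confidence under Drift).** *With probability at least $1-\delta$, we have $f_m(\theta_t)\le c\,b_m$ for every $m$ and every round $t$ of batch $m$.*

The proof is in Appendix A.2. It is the only place where the noise enters.

### 6.2 Regret Analysis

#### 6.2.1 Parameter Tracking

The estimate $\hat\theta_{m-1}$ is chosen before $f_m$ is known. Its total loss is nevertheless controlled by that of any slowly moving path.

**Proposition 3 (Tracking, after Sellke [15]).** *Let $f_1,\dots,f_M$ be nonnegative, convex and $1$-Lipschitz, and let $c\ge\sqrt d$. For any $u_0,\dots,u_M\in\Theta$, put*

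$$H=2cS+\sum_{m=1}^M\big(f_m(u_m)+c\|u_m-u_{m-1}\|\big).$$

*Then the points (6) satisfy $\sum_mf_m(\hat\theta_{m-1})\le\big(1+\sqrt{2\log(2M)}\big)H$.*

The proof is in Appendix A.3. The statement is deterministic, so it applies to losses generated adaptively.

#### 6.2.2 Dynamic Regret Bound

**Theorem 1 (Corrected Regret Bound).** *For every $1\le M\le T$, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$R_T\le\big(6+4\sqrt{2\log(2M)}\big)\,cN(B_T+S)+18\,\beta c\sqrt J\,\frac T{\sqrt N}.\tag{7}$$

The proof is in Appendix A.4. The last term matches that of (2) up to constants and logarithms, and the discounting term is gone. The drift term gains a factor $\sqrt d$ and an additive $S$. Section 7.2 shows that both are necessary in this model.

#### 6.2.3 Optimized Regret Rate

Let $S,\sigma=O(1)$, and put $N^\star=\min\{T,\ d^{1/3}(T/B_T)^{2/3}\}$. This is the batch size used in [6, Appendix A.6], capped at $T$.

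**Corollary 1 (The Claimed Rate).** *If $1\le B_T\le T$ and $N\asymp N^\star$, then with probability at least $1-\delta$, Algorithm 1 has*

$$R_T=\tilde O\big(T^{2/3}B_T^{1/3}d^{5/6}\big).$$

When rewards are not delayed, tracking is unnecessary.

**Corollary 2 (Immediate Feedback).** *Suppose each reward is seen at once. Omit Stage II and maximize $\langle z,\tilde\theta_{k_t(z)}\rangle+w_t(z)$ in place of (4), using the current ridge estimates. Then with probability at least $1-\delta$,*

$$R_T\le2cNB_T+9\beta c\sqrt J\,T/\sqrt N.$$

*For $0\le B_T\le T$ and $N\asymp N^\star$, this is $\tilde O(d\sqrt T+T^{2/3}B_T^{1/3}d^{5/6})$.*

Both corollaries are proved in Appendix A.5. Corollary 2 recovers the rate of [13] for adaptive action sets, with no dependence on $|\mathcal A|$. It also holds with high probability, uses a deterministic algorithm and allows an adaptive parameter path.

## 7 Negative Results

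### 7.1 Failure of the Original Bound

**Theorem 2 (Counterexample).** *Fix $\lambda,\sigma>0$ and $\delta\in(0,1)$, and break ties by a fixed order. For each $T\ge2$ there is a noiseless two-action instance with $d=3$ and $L=S=B_T=1$ with the following property. If $N\asymp T^{2/3}$ and $1-\gamma\asymp T^{-2/3}$, then BANCO has $R_T=\Omega(T/\log T)$ as $T\to\infty$, with certainty.*

The proof is in Appendix A.6. These are the parameters prescribed by [6, Corollary 1], for any choice of its constants. On this instance we may take $S_A=S_W=1$. With $D=\lceil\log T/(1-\gamma)\rceil$, the right side of (2) is $O(T^{2/3}\log T)$. Hence both (2) and its corollary fail.

One faulty step is [6, Eq. (60)], which applies the elliptical potential lemma to a matrix frozen for a whole batch. That lemma requires an update after every round. In the first batch of our instance, the sum of squared widths is $N/\lambda$, whereas that step needs $O(\log N)$.

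### 7.2 Necessity of the Drift Term

**Proposition 4 (Lower Bound).** *Let $P=1+\lfloor B_T/(2S)\rfloor$, $T=MN$ and $M\ge dP$. For every algorithm there is a noiseless two-action instance on which $\mathbb ER_T\ge\frac13\sqrt d\,N(B_T+S)$.*

The proof, in Appendix A.7, repeats the standard hypercube construction (compare [10, 11]). For $S=1$, $M=dP$ and $N\gg d^3$, the term $dT/\sqrt N$ is of lower order. So the first term of (7) cannot be improved in general, apart from logarithms.

Corollary 1 also needs some lower bound on $B_T$. For $d=S=1$ and $B_T=T^{-1/4}$, every algorithm loses $\Omega(N^\star)=\Omega(T^{5/6})$ at the prescribed batch size. The claimed rate there would be $T^{7/12}$.

## 8 Conclusion

The regret bound stated for BANCO does not hold, but its rate is attainable under the same feedback constraint when $B_T\ge1$. Small sample levels control the drift within a batch, and a Steiner point carries the estimate between batches. Our results do not address the experiments of [6], or BANCO under other tunings. We leave open whether (7) can be achieved with BANCO's running time and memory.

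## A Proof

### A.1 Proof of Proposition 1

If $t$ enters level $k$, maximality in (3) gives $\|z_t\|_{V_k^{-1}}>2^{-k}$ just before the insertion. The insertion therefore multiplies $\det V_k$ by $1+\|z_t\|^2_{V_k^{-1}}>1+4^{-k}$. Also $V_k\preceq(1+N)I$. Since $\log_2(1+y)\ge y$ on $[0,1]$,

$$4^{-k}|\mathcal I_k|\le\log_2\det V_k\le c^2.$$

A round stored in level $k$ has $k_t(z_t)=k-1$, and an unstored round has $k_t(z_t)=J$. Summing over the batch,

$$\sum_t4^{-k_t(z_t)}\le4Jc^2+N4^{-J}\le5Jc^2.$$

Cauchy–Schwarz gives the bound on $\sum_tw_t(z_t)$. ∎

### A.2 Proof of Proposition 2

*Step 1: Noise.* We use the method of mixtures, as in [1]. Fix a batch and a level $k\ge1$, and let $\xi_k=\sum_{s\in\mathcal I_k}\eta_sz_s$. Whether $s$ joins $\mathcal I_k$ is $\mathcal F_{s-1}$-measurable. Hence, as the batch unfolds,

$$\exp\big(\langle y,\xi_k\rangle/\sigma-\tfrac12y^\top(V_k-I)y\big)$$

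is a supermartingale started at $1$, for each $y\in\mathbb R^d$. So is its average over $y\sim\mathcal N(0,I)$, which equals

$$(\det V_k)^{-1/2}\exp\big(\|\xi_k\|^2_{V_k^{-1}}/(2\sigma^2)\big).$$

Apply Ville's inequality with threshold $MJ/\delta$, take a union bound, and use $\det V_k\le(1+N)^d$. With probability at least $1-\delta$, we get $\|\xi_k\|_{V_k^{-1}}\le\beta-S$ at all times, in all batches and levels. For $k=0$ this is trivial.

*Step 2: Drift.* Fix a round $t$ of batch $m$. Let $Z$ have rows $z_s^\top$ for $s\in\mathcal I_k$, and let $e_s=\langle z_s,\theta_s-\theta_t\rangle$. Then

$$V_k(\tilde\theta_k-\theta_t)=\xi_k-\theta_t+Z^\top e.$$

Since $V_k=I+Z^\top Z$, we have $\|\theta_t\|_{V_k^{-1}}\le S$ and $ZV_k^{-1}Z^\top\preceq I$. Each $|e_s|$ is at most $b_m$, so Proposition 1 gives $\|Z^\top e\|_{V_k^{-1}}\le\|e\|\le2^kc\,b_m$. Thus, at every moment of the batch,

$$|\langle z,\tilde\theta_k-\theta_t\rangle|\le\beta2^{-k}+c\,b_m\qquad\text{whenever }\|z\|_{V_k^{-1}}\le2^{-k}.\tag{8}$$

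The matrices $V_k$ only grow within a batch. So each pair $(z,k)$ appearing in (5) still meets the condition of (8) when the batch ends. Hence $f_m(\theta_t)\le c\,b_m$. ∎

### A.3 Proof of Proposition 3

*Step 1: Telescoping.* Let $h_m=\Phi_m-\Phi_{m-1}$ and $\|g\|\le c$. Take a path $p_0,\dots,p_m$ attaining $\Phi_m(g)$ and delete its last point. Since $c\|p_m-p_{m-1}\|+\langle g,p_m\rangle\ge\langle g,p_{m-1}\rangle$, we obtain

$$h_m(g)\ge f_m(p_m)\ge0.$$

Evaluating (6) on the path $u_0,\dots,u_M$ and using $\Phi_0(g)\ge-cS$ gives

$$\sum_mh_m(g)=\Phi_M(g)-\Phi_0(g)\le H.$$

For almost every $g$ we have $p_m=\nabla\Phi_m(g)$. Jensen's inequality then yields $\sum_mf_m(\hat\theta_m)\le\mathbb E\sum_mh_m(g)\le H$.

*Step 2: Movement.* Choose unit vectors $v_m$ with $\langle v_m,\hat\theta_m-\hat\theta_{m-1}\rangle=\|\hat\theta_m-\hat\theta_{m-1}\|$. The numbers $h_m(c\omega)$ are nonnegative and sum to at most $H$. By (1),

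$$\sum_m\|\hat\theta_m-\hat\theta_{m-1}\|=\frac dc\,\mathbb E\sum_mh_m(c\omega)\langle v_m,\omega\rangle\le\frac{dH}c\,\mathbb E\max_m|\langle v_m,\omega\rangle|.$$

For a unit vector $v$, the variable $\langle v,\omega\rangle$ is symmetric, with moments

$$\mathbb E\langle v,\omega\rangle^{2j}=\frac{(2j-1)!!}{d(d+2)\cdots(d+2j-2)}\le\frac{(2j-1)!!}{d^j}.$$

So $\mathbb Ee^{y\langle v,\omega\rangle}\le e^{y^2/(2d)}$. By Jensen's inequality, the expected maximum is at most

$$\inf_{y>0}\Big(\frac{\log(2M)}y+\frac y{2d}\Big)=\sqrt{\frac{2\log(2M)}d}.$$

As $c\ge\sqrt d$, the total movement is at most $H\sqrt{2\log(2M)}$. Summing $f_m(\hat\theta_{m-1})\le f_m(\hat\theta_m)+\|\hat\theta_m-\hat\theta_{m-1}\|$ over $m$ finishes the proof. ∎

### A.4 Proof of Theorem 1

Work on the event of Proposition 2, and put $\varepsilon_m=f_m(\hat\theta_{m-1})+c\,b_m$.

*Step 1: One round.* Let $t$ lie in batch $m$ and let $z\in\mathcal Z_t$. Compare both $\hat\theta_{m-1}$ and $\theta_t$ with $\tilde\theta_{k_t(z)}$ through (5). This gives

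$$|\langle z,\hat\theta_{m-1}-\theta_t\rangle|\le2w_t(z)+\varepsilon_m.$$

Apply this bound to $z$, then use (4), then apply the bound to $z_t$:

$$\langle z,\theta_t\rangle\le\langle z_t,\hat\theta_{m-1}\rangle+2w_t(z_t)+\varepsilon_m\le\langle z_t,\theta_t\rangle+4w_t(z_t)+2\varepsilon_m.$$

*Step 2: Summation.* By Proposition 1,

$$R_T\le4M\beta c\sqrt{5JN}+2cNB_T+2N\sum_mf_m(\hat\theta_{m-1}).$$

Use Proposition 3 with $u_m=\theta_{t_m}$ and $u_0=u_1$. This path has length at most $B_T$, and $\sum_mf_m(u_m)\le cB_T$ by Proposition 2. Hence $H\le2c(B_T+S)$. Substituting, with $M\le2T/N$ and $8\sqrt5<18$, gives (7). ∎

### A.5 Proof of Corollaries 1 and 2

Let $Q=T^{2/3}B_T^{1/3}d^{5/6}$. We have $c,\beta=\tilde O(\sqrt d)$ and $\sqrt d\,N^\star B_T\le Q$. If $N^\star<T$, then also $dT/\sqrt{N^\star}=Q$.

*Corollary 1.* Here $B_T+S=O(B_T)$, so (7) gives the claim when $N^\star<T$. When $N^\star=T$, we have $R_T\le2SN^\star\le2SQ$ directly.

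*Corollary 2.* By (8), the current estimates satisfy $|\langle z,\tilde\theta_{k_t(z)}-\theta_t\rangle|\le w_t(z)+c\,b_m$ for all $z\in\mathcal Z_t$. The optimistic choice therefore loses at most $2w_t(z_t)+2c\,b_m$ in round $t$. Summing with Proposition 1 gives the stated bound. The case $N^\star=T$ contributes the term $d\sqrt T$. ∎

### A.6 Proof of Theorem 2

*Step 1: The instance.* Concatenate a scalar context with a one-hot action: $\phi(x,1)=(x,1,0)$ and $\phi(x,2)=(x,0,1)$. All contexts are $0$, and there is no noise. Let $\theta_1=(-\frac12,\frac12,0)$ and $\theta_t=(\frac12,\frac12,0)$ for $t\ge2$.

The variation is exactly $1$. Action 1 always pays $\frac12$ and action 2 always pays $0$. BANCO's scores are constant within a batch, so each batch uses a single action.

*Step 2: The scores.* At a batch boundary $\tau$, let $n_i=\sum_{s\le\tau:\,a_s=i}\gamma^{\tau-s}$ and $\rho=\beta_\tau/\sqrt\lambda\ge1$. The matrices are diagonal, with $\lambda I\preceq\tilde G_\tau\preceq G_\tau$. The scores of the two actions therefore satisfy

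$$U_1\le\frac12+\rho\sqrt{\frac\lambda{\lambda+n_1}},\qquad U_2\ge\rho\,\frac\lambda{\lambda+n_2}.$$

*Step 3: Forgetting.* Let $q=\lceil2\log T/(N(1-\gamma))\rceil=O(\log T)$, and suppose the last $q$ batches all used action 1. They contain $W\ge qN/2$ rounds, so $\gamma^W\le e^{-(1-\gamma)W}\le1/T$. Consequently

$$n_2\le\frac1{T(1-\gamma)}\to0,\qquad n_1\ge\frac{1-1/T}{1-\gamma}\to\infty.$$

For large $T$ this gives $n_2\le\lambda/7$ and $n_1\ge15\lambda$. Then $U_2\ge\frac78\rho>\frac12+\frac14\rho\ge U_1$, so the next batch uses action 2.

Thus any $q+1$ consecutive batches include one that uses action 2, at a cost of at least $N/4$. Since $M\ge T/N$ and $M/q\to\infty$,

$$R_T\ge\frac N4\Big\lfloor\frac M{q+1}\Big\rfloor=\Omega(T/\log T).\qquad∎$$

### A.7 Proof of Proposition 4

Take $\mathcal A=\{-1,1\}$ and $\phi(x,a)=ax$. Group the first $dP$ batches into $P$ phases of $d$ batches each. In each phase, draw the parameter independently and uniformly from $\{\pm S/\sqrt d\}^d$. Show the $i$th standard basis vector as the context throughout the $i$th batch of the phase. After the last phase, keep the parameter fixed and show the context $0$. The variation is at most $2S(P-1)\le B_T$.

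In each batch of a phase, the relevant sign is independent of everything the learner has seen. Each of these rounds therefore costs $S/\sqrt d$ in expectation, for a total of $\sqrt d\,NSP$. Finally,

$$SP\ge\max\{S,B_T/2\}\ge(B_T+S)/3.$$

Some fixed choice of the signs gives at least this average regret. ∎
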